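# A SHORT CONVERGENCE PROOF FOR CONTINUAL FINITE-SUM MINIMAX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives one short convergence proof for CSVRG and CSVRE, two methods that track the saddle points of all prefix averages of $n$ functions that are $L$-smooth, $G$-Lipschitz and $\mu$-strongly-convex-strongly-concave. The proof bounds the errors of the starting point and the snapshot by a common radius, which makes the separate analysis of the initial error unnecessary. It also reveals that the original theorems need a correction: they are false at the first stages, as we show with three quadratics. We prove the original guarantee, for the unchanged algorithms, at every stage $i\ge1/\alpha$, where $\alpha$ is the sparsity parameter. With a warm-up at the earlier stages, the same proof gives an $\epsilon$-saddle point at every stage using $\mathcal O(nL^2\mu^{-2}+nG^{2/3}L^{2/3}\mu^{-1}\epsilon^{-1/3})$ oracle calls. This bound implies both originally claimed complexities, and it has neither their $\epsilon^{-1/2}$ terms nor their logarithms.

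## 1 INTRODUCTION

Finite-sum minimax optimization asks for a saddle point of the average of functions $f_1,\dots,f_n$ over convex compact sets $\mathcal X$ and $\mathcal Y$. In the continual version the functions arrive one at a time, and stage $i$ must approximate the saddle point $z_i^*$ of

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ g_i(x,y):=\frac1i\sum_{j=1}^i f_j(x,y).\tag{1}$$

The cost is the total number of incremental first-order oracle (IFO) calls, each of which returns one component gradient.

The paper *Efficient Stochastic Algorithms for Continual Finite-Sum Minimax Optimization*, cited here as [S], solves this problem with a variance-reduced gradient method, CSVRG, and an extragradient variant, CSVRE. Put

$$\varkappa=L/\mu,\qquad \alpha=\mu\epsilon^{1/3}G^{-2/3}L^{-2/3}.$$

Its main result [S, Theorem 5.5 and Corollary 5.6] states that CSVRE achieves $\mathbb E[\mu\|\hat z_i-z_i^*\|^2]\le\epsilon$ for all $i$, at the cost shown in Table 1. The companion result for CSVRG [S, Theorem 5.3 and Corollary 5.4] is proved separately.

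**Table 1:** IFO complexity of computing an $\epsilon$-saddle point at every stage.

| METHODS | IFO COMPLEXITY | REFERENCE |
|---|---|---|
| CSVRG (claimed) | $\mathcal O\left(\frac{L^2G\log n}{\mu^{5/2}\epsilon^{1/2}}+n\varkappa^2+\frac{n\log n}{\alpha}\right)$ | [S, Corollary 5.4] |
| CSVRE (claimed) | $\mathcal O\left(\frac{LG\log n}{\mu^{3/2}\epsilon^{1/2}}+n\varkappa^2+\frac{n\log n}{\alpha}\right)$ | [S, Corollary 5.6] |
| Either method, with warm-up | $\mathcal O\left(n\varkappa^2+\frac n\alpha\right)$ | Corollary 5.5 below |

Our proof rests on one fact. If the starting point and the snapshot both have mean squared error at most $\rho^2$, then $T$ steps of either method leave an error of at most $8\varkappa^2\rho^2/T$. This follows by a one-line induction. It replaces the two weighted telescoping arguments of [S], and it allows the same number of steps at every stage.

Three further parts of the argument become shorter:

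- The movement of the saddle point follows from one use of monotonicity, with no comparison of function values.
- The averaging in the extragradient step needs no expansion, because a difference of two squared distances is affine.
- The costs of the snapshots telescope, so there is no need to count them.

The statement itself has to be corrected. The analysis in [S] assumes that the snapshot at stage $i$ is at most $\alpha i$ stages old. A snapshot is always at least one stage old, so this fails for $i<1/\alpha$. Proposition 6.1 shows that the conclusion can fail there as well, whatever constants are hidden in the iteration counts. We therefore prove the original statement for all $i\ge1/\alpha$, and recover the remaining stages by a warm-up that fits within the claimed budget. No assumption is added.

**Paper Organization** Section 2 credits earlier work, Section 3 fixes the setting, and Section 4 describes the algorithms. Section 5 states the results, Section 6 gives the counterexample, and Section 7 concludes. The proofs are in the appendix.

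## 2 RELATED WORK

### 2.1 CONTINUAL FINITE-SUM OPTIMIZATION

Mavrothalassitis et al. (2024) introduced continual finite-sum minimization. The sparse snapshot rule, the estimator, and the idea of combining a drift bound with an induction over stages are theirs. The paper [S] carries this scheme over to minimax problems. These are the two closest analyses, and we know of no later simplification. The inequality on the age of the snapshot also appears in Section 5 of Mavrothalassitis et al. (2024), but our counterexample is stated only for the methods of [S].

### 2.2 FINITE-SUM MINIMAX OPTIMIZATION

Palaniappan & Bach (2016) adapted SVRG (Johnson & Zhang, 2013) to saddle point problems. Alacaoglu & Malitsky (2022) combined it with the extragradient method (Korpelevich, 1976) by averaging the iterate with the snapshot. Our extragradient inequality is a strongly monotone form of inequality (10) in their paper, and it starts from the usual two-projection argument (Nemirovski, 2004). Our warm-up is their method with epochs of fixed length.

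The remaining tools are also classical. The induction for step sizes of order $1/t$ is standard in stochastic approximation (Chung, 1954; Nemirovski et al., 2009). The drift bound is an instance of sensitivity analysis for strongly monotone variational inequalities (Dafermos, 1988).

## 3 NOTATIONS AND ASSUMPTIONS

Let $\mathcal Z=\mathcal X\times\mathcal Y$, and let $\Pi$ be the Euclidean projection onto $\mathcal Z$. For $z=(x,y)$, define

$$h_j(z)=(\nabla_xf_j(z),-\nabla_yf_j(z)),\qquad H_i=\frac1i\sum_{j=1}^ih_j.$$

For a random vector $X$, write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. This satisfies the triangle inequality. The assumptions are those of the theorems in [S].

**Assumption 3.1.** *The sets $\mathcal X\subseteq\mathbb R^{d_x}$ and $\mathcal Y\subseteq\mathbb R^{d_y}$ are nonempty, convex and compact.*

**Assumption 3.2.** *Every $f_j$ has an $L$-Lipschitz gradient, is $G$-Lipschitz on $\mathcal Z$, and is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, where $\mu>0$.*

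**Definition 3.3.** *Let $r=\sqrt{\epsilon/\mu}$. A random point $z\in\mathcal Z$ is an $\epsilon$-saddle point at stage $i$ if $\|z-z_i^*\|_{\rm rms}\le r$, that is, if $\mathbb E[\mu\|z-z_i^*\|^2]\le\epsilon$.*

The definition of $\alpha$ is equivalent to

$$\varkappa\cdot\frac{\alpha G}{\mu}=\frac r{\sqrt\alpha}.\tag{2}$$

If $\alpha\ge1$, then $G/\mu\le r$, and Lemma 5.1 with $j=0$ shows that every feasible point is an $\epsilon$-saddle point at every stage. We therefore assume $\alpha<1$. We call stage $i$ *early* if $i<1/\alpha$, and we set

$$a_i=\max\left\{1,\frac1{\alpha i}\right\}.$$

## 4 METHODOLOGY

### 4.1 THE ALGORITHM

We restate Algorithms 1–3 of [S]. Each step at stage $i$ draws a fresh uniform index $u\in\{1,\dots,i-1\}$ and uses the operator

$$\widehat H=\left(1-\tfrac1i\right)h_u+\tfrac1ih_i.$$

For $i=1$ we take $\widehat H=h_1$. Given a snapshot $w$, the estimator of [S] at a point $m$ is

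$$v(m)=H_i(w)+\widehat H(m)-\widehat H(w).$$

Since $\mathbb E\widehat H=H_i$, we have $\mathbb E\,v(m)=H_i(m)$. One step of size $\gamma$ maps $z$ to $z^+$ as follows.

- **Option I (CSVRG):** $z^+=\Pi(z-\gamma v(z))$.
- **Option II (CSVRE):** with $\eta=1-2\gamma^2L^2$,
$$\bar z=\eta z+(1-\eta)w,\qquad m=\Pi(\bar z-\gamma H_i(w)),\qquad z^+=\Pi(\bar z-\gamma v(m)).$$

The step sizes are those of [S]. For $t=0,1,\dots$,

$$\gamma_t=\frac2{\mu(t+\beta)},\qquad\beta=6\varkappa^2\ \text{ (Option I)},\qquad\beta=8\varkappa\ \text{ (Option II)}.\tag{3}$$

---

**Algorithm 1:** Stage $i$. Initially $\hat z_0\in\mathcal Z$ is given and $\mathrm{prev}=0$.

1. Call $i$ a *refresh stage* if $i-\mathrm{prev}\ge\alpha i$.
2. Set $z=\hat z_{i-1}$. Set $w=\hat z_{i-1}$ at a refresh stage, and $w=\hat z_{\rm prev}$ otherwise.
3. *(Repaired version only.)* If $i$ is early, replace both $z$ and $w$ by $\mathrm{WarmUp}_i(\hat z_{i-1})$.
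4. Compute and store $H_i(w)$: from scratch at a refresh stage, and otherwise from $h_i(w)$ and the stored $H_{i-1}(w)$.
5. Take $T_i$ steps from $z$ with snapshot $w$ and step sizes (3). Output the last iterate as $\hat z_i$.
6. At a refresh stage, set $\mathrm{prev}=i$, and compute and store $H_i(\hat z_i)$.

---

The **original version** is the algorithm of [S]. It obtains an $\epsilon$-saddle point $\hat z_1$ by running the deterministic extragradient method from $\hat z_0$, and then runs stages $2,\dots,n$ without line 3. The **repaired version** runs stages $1,\dots,n$ with line 3. In both versions the first stage that is run is a refresh stage, since $\alpha<1$.

### 4.2 WARM-UP AT THE EARLY STAGES

The warm-up reuses the step of Option II.

---

**Algorithm 2:** $\mathrm{WarmUp}_i(w)$

Repeat the following $k_i=\lceil2(2+\varkappa/\sqrt i)\ln a_i\rceil$ times, and then return $w$.

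1. Compute $H_i(w)$.
2. Take $8i$ steps of Option II from $w$, with snapshot $w$ and step size $1/(4L\sqrt i)$.
3. Replace $w$ by the last iterate.

---

## 5 THEORETICAL ANALYSIS

Assumptions 3.1 and 3.2 are in force throughout. The first lemma bounds the movement of the saddle point.

**Lemma 5.1.** *Let $z_0^*$ denote any point of $\mathcal Z$. For $0\le j<i$,*

$$\|z_j^*-z_i^*\|\le\frac{i-j}{i}\cdot\frac G\mu.$$

The second lemma shows that the two options obey the same recursion.

**Lemma 5.2.** *Fix $z,w\in\mathcal Z$. Let $0<\gamma\le\mu/(3L^2)$ for Option I, and $0<\gamma\le1/(4L)$ for Option II. Put $q=\gamma\mu$ and $p=2\gamma^2L^2$. Then one step at stage $i$ satisfies*

$$\mathbb E\|z^+-z_i^*\|^2\le(1-q)\|z-z_i^*\|^2+p\|w-z_i^*\|^2.$$

*For Option II, the factor $1-q$ can be replaced by $1-p-q$.*

Iterating this inequality describes a whole run.

**Lemma 5.3.** *Let $z,w\in\mathcal Z$ be random points, independent of the indices still to be drawn, with $\|z-z_i^*\|_{\rm rms}\le\rho$ and $\|w-z_i^*\|_{\rm rms}\le\rho$.*

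*(a) For either option, $T\ge1$ steps from $z$ with snapshot $w$ and step sizes (3) give a point $z^T$ with $\mathbb E\|z^T-z_i^*\|^2\le8\varkappa^2\rho^2/T$.*

*(b) The warm-up satisfies $\|\mathrm{WarmUp}_i(w)-z_i^*\|_{\rm rms}\le\rho/a_i$.*

One induction over the stages now gives the main result.

**Theorem 5.4.** *Run Algorithm 1 with either option, with $\alpha=\mu\epsilon^{1/3}G^{-2/3}L^{-2/3}$, and with*

$$T_i\ \ge\ 64\varkappa^2+\frac{16}\alpha=\frac{64L^2}{\mu^2}+\frac{16G^{2/3}L^{2/3}}{\mu\epsilon^{1/3}}.$$

*(a) The original version satisfies $\mathbb E[\mu\|\hat z_i-z_i^*\|^2]\le a_i^2\epsilon$ for all $i\le n$. In particular, $\hat z_i$ is an $\epsilon$-saddle point whenever $i\ge1/\alpha$.*

*(b) The repaired version satisfies $\mathbb E[\mu\|\hat z_i-z_i^*\|^2]\le\epsilon$ for all $i\le n$.*

The iteration counts in [S, Theorems 5.3 and 5.5] consist of these two terms, with unspecified constants, and a third nonnegative term. They are therefore covered by Theorem 5.4.

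**Corollary 5.5.** *With $T_i=\lceil64\varkappa^2+16/\alpha\rceil$ and either option, the repaired version outputs an $\epsilon$-saddle point of (1) at every stage using at most*

$$217\,n\left(\frac{L^2}{\mu^2}+\frac{G^{2/3}L^{2/3}}{\mu\epsilon^{1/3}}\right)$$

*IFO calls.*

## 6 A COUNTEREXAMPLE AT THE EARLY STAGES

The $\epsilon$-guarantee in Theorem 5.4(a) cannot be extended to all stages.

**Proposition 6.1.** *Let $\mathcal X=\mathcal Y=[-3,3]$, let $\hat z_0=0$, and let*

$$f_1=\tfrac12x^2-\tfrac12y^2,\qquad f_2=\tfrac32x^2-\tfrac12y^2,\qquad f_3=x^2-6x-\tfrac12y^2.$$

*The assumptions hold with $\mu=1$, $L=3$ and $G=13$. There is a constant $c>0$, independent of $\epsilon$, $T_2$ and $T_3$, such that the original version with either option satisfies*

$$\mathbb E\|\hat z_3-z_3^*\|^2\ge\frac c{T_3+1}.$$

On this instance, [S] prescribes $T_3=\mathcal O(\epsilon^{-1/2})$, which leaves an error of $\Omega(\epsilon^{1/2})$ as $\epsilon\to0$. Reaching error $\epsilon$ requires $T_3=\Omega(1/\epsilon)$, which exceeds the claimed total complexity. So increasing the iteration counts cannot rescue the claims of [S], and some other change to the algorithm is necessary.

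## 7 CONCLUSION

A drift bound and one scalar recursion suffice to analyze both CSVRG and CSVRE. They give the guarantee of [S] from stage $1/\alpha$ onward. After a correction at the early stages, they give it at every stage with complexity $\mathcal O(n\varkappa^2+n/\alpha)$. The term that distinguishes the two complexity bounds in [S] disappears, although the warm-up uses extragradient steps under both options. We have not revisited the extension to $\mu=0$ in [S], and we make no claim that our bound is optimal.

## REFERENCES

[S] *Efficient Stochastic Algorithms for Continual Finite-Sum Minimax Optimization.* Manuscript, authors not listed.

A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022. arXiv:2102.08352.

K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25(3), 1954.

S. Dafermos. Sensitivity analysis in variational inequalities. *Mathematics of Operations Research*, 13(3), 1988.

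F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer, 2003.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 12, 1976.

I. Mavrothalassitis, S. Skoulakis, L. T. Dadi, and V. Cevher. Efficient continual finite-sum minimization. *ICLR*, 2024. arXiv:2406.04731.

A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15(1), 2004.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4), 2009.

B. Palaniappan and F. Bach. Stochastic variance reduction methods for saddle-point problems. *NeurIPS*, 2016.

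R. T. Rockafellar. Monotone operators associated with saddle-functions and minimax problems. *Proceedings of Symposia in Pure Mathematics*, 18(1), 1970.

## APPENDIX

Section A lists the textbook facts that we use. Section B contains the entire convergence and complexity proof. Section C verifies the counterexample and is not needed for Section B.

## A ESTABLISHED RESULTS

The following facts are standard (Rockafellar, 1970; Facchinei & Pang, 2003).

**Monotonicity.** Every $h_j$ is $L$-Lipschitz and satisfies $\langle h_j(z)-h_j(z'),z-z'\rangle\ge\mu\|z-z'\|^2$. In particular, $\varkappa\ge1$. Both properties pass to the convex combinations $H_i$ and $\widehat H$.

**Optimality.** For all $z\in\mathcal Z$, we have $\langle H_i(z_i^*),z-z_i^*\rangle\ge0$. Consequently $z_i^*=\Pi(z_i^*-\gamma H_i(z_i^*))$ for $\gamma>0$, and

$$\langle H_i(z),z-z_i^*\rangle\ge\mu\|z-z_i^*\|^2.\tag{4}$$

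**Bounded derivatives.** For $z,z'\in\mathcal Z$, we have $\langle h_j(z),z-z'\rangle\le G\|z-z'\|$. Indeed, the left side is the derivative of $f_j$ at $z$ along $(x,y')-(x',y)$, a difference of two points of $\mathcal Z$. The Lipschitz condition bounds this derivative on the relative interior of $\mathcal Z$, and continuity extends the bound to all of $\mathcal Z$.

**Projection.** The map $\Pi$ is nonexpansive, and $\|\Pi(a)-z\|^2\le\|a-z\|^2-\|a-\Pi(a)\|^2$ for $z\in\mathcal Z$. With $a=b-\gamma g$ and $b^+=\Pi(a)$, this reads

$$\|b^+-z\|^2\le\|b-z\|^2-\|b-b^+\|^2+2\gamma\langle g,z-b^+\rangle.\tag{5}$$

## B CONVERGENCE ANALYSIS OF CSVRG AND CSVRE

### B.1 PROOF OF LEMMA 5.1

*Proof.* Let $d=z_j^*-z_i^*$. By (4),

$$i\mu\|d\|^2\le\sum_{k=1}^i\langle h_k(z_j^*),d\rangle\le(i-j)G\|d\|.$$

The second inequality holds because the first $j$ terms have a nonpositive sum, by the optimality of $z_j^*$, and each remaining term is at most $G\|d\|$. $\square$

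### B.2 PROOF OF LEMMA 5.2

*Proof.* Write $H=H_i$ and $z^*=z_i^*$.

**Option I.** With $D=\widehat H(w)-\widehat H(z^*)$, we have

$$v(z)-H(z^*)=\big(\widehat H(z)-\widehat H(z^*)\big)-(D-\mathbb ED).$$

This vector has mean $H(z)-H(z^*)$ and second moment at most $2L^2\|z-z^*\|^2+2L^2\|w-z^*\|^2$. Nonexpansiveness and strong monotonicity give

$$\mathbb E\|z^+-z^*\|^2\le\mathbb E\|z-z^*-\gamma(v(z)-H(z^*))\|^2\le(1-2q+p)\|z-z^*\|^2+p\|w-z^*\|^2.$$

The bound on $\gamma$ implies $p\le q$, which proves the claim.

**Option II.** Write $v=v(m)$ and $\ell(b)=\|b-z^*\|^2-\|b-m\|^2$. Apply (5) to the projection $z^+$ with comparison point $z^*$, and to the projection $m$ with comparison point $z^+$. The sum of the two inequalities is

$$\|z^+-z^*\|^2\le\ell(\bar z)-2\gamma\langle v,m-z^*\rangle+\Big[2\gamma\langle v-H(w),m-z^+\rangle-\|m-z^+\|^2\Big].$$

For every sampled index, the bracket is at most $\gamma^2\|v-H(w)\|^2\le p\|m-w\|^2$. The point $m$ does not depend on this index, so taking expectations and using (4) gives

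$$\mathbb E\|z^+-z^*\|^2\le\ell(\bar z)-2q\|m-z^*\|^2+p\|m-w\|^2.$$

Since $\ell$ is affine, $\ell(\bar z)=(1-p)\ell(z)+p\ell(w)$. The right side therefore equals

$$(1-p)\|z-z^*\|^2+p\|w-z^*\|^2-\Big[(1-p)\|z-m\|^2+2q\|m-z^*\|^2\Big].$$

The bound on $\gamma$ gives $1-p\ge7/8\ge2q$. Hence the last bracket is at least $2q(\|z-m\|^2+\|m-z^*\|^2)\ge q\|z-z^*\|^2$. $\square$

### B.3 PROOF OF LEMMA 5.3

*Proof.* Let $e_t=\mathbb E\|z^t-z_i^*\|^2$, where $z^t$ is the iterate after $t$ steps.

**(a)** Put $K=8\varkappa^2\rho^2$. We claim that $e_t\le K/(t+\beta)$. This holds at $t=0$ because $\beta\le8\varkappa^2$ for both options. The step sizes (3) satisfy the conditions of Lemma 5.2, with $q=2/s$ and $p=8\varkappa^2/s^2$, where $s=t+\beta$. By induction,

$$e_{t+1}\le\Big(1-\frac2s\Big)\frac Ks+\frac K{s^2}=\frac{K(s-1)}{s^2}\le\frac K{s+1}.$$

**(b)** In the warm-up, $p=1/(8i)$ and $q=1/(4\varkappa\sqrt i)$. During the first repetition, Lemma 5.2 gives $e_{t+1}\le(1-p-q)e_t+p\rho^2$. With $\lambda=(1-p-q)^{8i}\le\exp(-1)<1/2$, we obtain

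$$\frac{e_{8i}}{\rho^2}\le\lambda+(1-\lambda)\frac p{p+q}\le1-\frac q{2(p+q)}=1-\frac1{2+\varkappa/\sqrt i}.$$

The same argument applies to each later repetition. After $k_i$ repetitions, the bound $\rho^2$ has been multiplied by at most $\exp(-2\ln a_i)=a_i^{-2}$. $\square$

### B.4 PROOF OF THEOREM 5.4

*Proof.* Put $R=2r+\alpha G/\mu$. By (2),

$$8\varkappa^2R^2=8r^2\big(2\varkappa+\alpha^{-1/2}\big)^2\le r^2\big(64\varkappa^2+16/\alpha\big)\le r^2T_i.\tag{6}$$

**(a)** We show by induction that $\|\hat z_i-z_i^*\|_{\rm rms}\le a_ir$. The initialization gives this for $i=1$.

For $i\ge2$, each of the two points chosen in line 2 is an earlier output $\hat z_j$. Its index $j\ge1$ is deterministic and satisfies

$$i-j\le\max\{1,\alpha i\}=\alpha i\,a_i.$$

It follows that $\frac1{\alpha j}=\frac1{\alpha i}+\frac{i-j}{\alpha ij}\le2a_i$, so $a_j\le2a_i$. The induction hypothesis and Lemma 5.1 now give

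$$\|\hat z_j-z_i^*\|_{\rm rms}\le a_jr+\frac{i-j}i\cdot\frac G\mu\le a_iR.\tag{7}$$

By Lemma 5.3(a) and (6), we conclude that $\mathbb E\|\hat z_i-z_i^*\|^2\le8\varkappa^2a_i^2R^2/T_i\le a_i^2r^2$.

**(b)** Use the stronger induction hypothesis $\|\hat z_j-z_j^*\|_{\rm rms}\le r$. Then (7) still holds for $i\ge2$. For $i=1$, Lemma 5.1 gives the same bound, $\|\hat z_0-z_1^*\|\le G/\mu\le a_1R$.

At an early stage, Lemma 5.3(b) reduces the radius $a_iR$ to $R$. At any other stage, $a_i=1$. In both cases line 5 begins with radius $R$, so Lemma 5.3(a) and (6) give $\mathbb E\|\hat z_i-z_i^*\|^2\le r^2$. $\square$

### B.5 PROOF OF COROLLARY 5.5

*Proof.* Accuracy follows from Theorem 5.4(b). There are three sources of cost.

**Steps.** The value $h_i(w)$ is available from the computation of $H_i(w)$, so each step needs at most three calls. Line 5 therefore costs at most $3n(64\varkappa^2+17/\alpha)$ in total.

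**Snapshots.** At a refresh stage, lines 4 and 6 cost $2i\le2(i-\mathrm{prev})/\alpha$, where $\mathrm{prev}$ is the preceding refresh stage, or $0$ if there is none. These costs telescope to at most $2n/\alpha$. Every other stage costs one call, so the total is at most $3n/\alpha$.

**Warm-up.** At an early stage, line 3 costs at most $25ik_i$. Using $\ln a_i\le\sqrt{a_i}$ and $i\le ia_i=1/\alpha$, we get

$$ik_i\le i+(4i+2\varkappa\sqrt i)\sqrt{a_i}\le\frac5\alpha+\frac{2\varkappa}{\sqrt\alpha}\le\varkappa^2+\frac6\alpha.$$

Summing the three costs over all stages gives at most $n(217\varkappa^2+204/\alpha)$. $\square$

## C PROOF OF PROPOSITION 6.1

*Proof.* Both $h_1$ and $h_2$ vanish at the origin, so $\hat z_1=\hat z_2=0$. Stage 3 therefore starts with $z=w=0$, and its $y$-coordinate stays at zero. In the $x$-coordinate, $H_3(x)=2x-2$, the solution is $1$, and

$$v(m)=\sigma m-2,\qquad\sigma\text{ uniform on }\{4/3,\,8/3\}.$$

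The step sizes are $\gamma_t=2/(t+\beta)\le1/12$, where $\beta=54$ for Option I and $\beta=24$ for Option II. Without projections, the updates are

$$x_{t+1}=\eta_tx_t+2\gamma_t-\gamma_t\sigma_tm_t,\qquad x_0=0.$$

Here $\eta_t=1$ and $m_t=x_t$ for Option I, while $\eta_t=1-18\gamma_t^2$ and $m_t=\eta_tx_t+2\gamma_t$ for Option II. This process does not depend on $\epsilon$.

**The projections are inactive.** Suppose that $x_t\in[0,2]$. For Option I, $x_{t+1}=(1-\gamma_t\sigma_t)x_t+2\gamma_t\in(0,2]$. For Option II, $m_t\in(0,2+2\gamma_t]$ and $x_{t+1}=(1-\gamma_t\sigma_t)m_t\in(0,2]$. All these points lie in $\mathcal X$, and $m_t>0$ for $t\ge1$.

**The variance decays no faster than $1/t$.** Lemma 5.3(a) gives $x_t\to1$ in mean square, so $\mathbb Em_t^2\to1$. Hence $\delta=\inf_{t\ge1}\mathbb Em_t^2$ is positive.

Let $V_t=\operatorname{Var}(x_t)$ and $s=t+\beta\ge24$. The conditional mean of $x_{t+1}$ is affine in $x_t$ with slope $\eta_t(1-2\gamma_t)$. The square of this slope is at least $1-4\gamma_t-36\gamma_t^2\ge1-7\gamma_t$. For $t\ge1$, the law of total variance gives

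$$V_{t+1}=\eta_t^2(1-2\gamma_t)^2V_t+\frac49\gamma_t^2\,\mathbb Em_t^2\ge\Big(1-\frac{14}s\Big)V_t+\frac\delta{s^2}.$$

In particular, $V_2>0$. Put $c_0=\min\{\delta/14,(2+\beta)V_2\}$. If $V_t\ge c_0/s$, then the last display gives $V_{t+1}\ge c_0/s\ge c_0/(s+1)$. Thus

$$\mathbb E(x_t-1)^2\ge V_t\ge\frac{c_0}{t+\beta}\qquad\text{for all }t\ge2.$$

For $t\le1$, we have $x_t\le1/6$, so the squared error exceeds $1/2$. The proposition follows with $c=\min\{1/2,c_0/\beta\}$, taking the smaller value over the two options. $\square$
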